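# Bayesian Penalty Mixing: The Case of Arbitrary Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract** Mixing the Spike-and-Slab LASSO prior over its complexity parameter produces a non-separable penalty that is meant to tune itself. For sparse normal means, Ročková and George (2016) showed that the posterior mode has between $p$ and $2p+1$ nonzero entries when all $p$ nonzero means exceed a multiple of $\sqrt{p\log n}$. We lower this requirement to a multiple of $\sqrt{\log n}$ and find the exact constant when $p$ is a power of $n$. We then remove the requirement altogether, and give asymptotic formulas for the dimension and the risk of the mode at every nearly sparse vector. With hyperparameters that depend only on $n$, this risk is asymptotically no larger than that of the best separable concave penalty, chosen by an oracle who knows the vector. It also matches, with leading constant one, a local minimax lower bound for all estimators. The results hold for every coordinatewise mode.

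## 1 Introduction

### 1.1 Adaptive versus Oracle

A self-tuning penalty can be judged by its worst case over a class of sparse vectors. A harder test compares it, vector by vector, with a penalty tuned by an oracle. We apply this test to the fully Bayes Spike-and-Slab LASSO in the model

$$y_i=\beta_{0i}+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n.\tag{1}$$

Let $S_0$ be the support of $\beta_0$ and $p=|S_0|$. Let $\widehat S$ and $\widehat p$ be the support and dimension of the posterior mode $\widehat\beta$.

The prior mixes a Laplace spike of rate $\lambda_0$ and a Laplace slab of rate $\lambda_1$, with a random weight $\theta$. Take $\theta\sim\mathscr B(1,n)$ and $\lambda_0/\lambda_1=n^\alpha$ with $\alpha$ large. Theorem 1 of Ročková and George (2016) states that the global mode satisfies

$$p\le \widehat p\le 2p+1\tag{2}$$

with probability at least $1-2/n$, provided that every nonzero $|\beta_{0i}|$ exceeds $C\sqrt{p\log n}$. They deduce that the posterior odds of $\theta$ have the order an oracle would choose. This signal condition is far above the level at which selection becomes difficult. The result also leaves open whether the mode has the risk of the oracle. Further theory for these penalties (Ročková, 2018; Ročková and George, 2018; Feng and Zhang, 2019) bounds dimension and error up to constant factors.

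Sharper results exist for other procedures. The boundary $\sqrt{2\log(n/p)}$ for almost full support recovery was established by Butucea et al. (2018) and Abraham et al. (2024). For squared error, the minimax risk is asymptotic to $2p\log(n/p)$ (Donoho et al., 1992), and false discovery rate thresholding attains it adaptively over a wide range of $p$ (Abramovich et al., 2006).

Four papers that go beyond this worst case are the closest to ours. Jiang and Zhang (2013) match the best soft threshold at each sparse vector. For $p$ strong signals, that benchmark is still about $2p\log(n/p)$, although risk $p$ is attainable. Jiang and Zhang (2009) compete with the best separable rule, a stronger benchmark, when its risk exceeds a power of $\log n$ and the means obey a moment condition. Ndaoud (2019) finds the minimax risk under a minimal signal strength up to a factor of 4. In the transition range, his estimator uses both $p$ and the signal strength. Wakayama (2026, Theorem 3.1) obtains an exact risk expansion for several adaptive posterior means when $p/n$ is polynomially small and every signal is at least $\sqrt{2\log(n/p)}$.

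### 1.2 Dispensing with Signal Strength

For arbitrary signals, the role of $p$ is taken by the ideal risk of Donoho and Johnstone (1994). For $\beta\in\mathbb R^n$ put

$$s=\sum_{i=1}^n\min(\beta_i^2,1),\qquad k_0=\max(1,\lceil s\rceil),\qquad \tau=\sqrt{2\log(n/k_0)}.\tag{3}$$

These quantities are evaluated at $\beta_0$ unless another vector is specified. Since $s\le p$, the assumption $s=o(n)$ is weaker than $p=o(n)$. Define

$$\rho(\mu,t)=\mu^2\,\Phi(t-|\mu|)+\min(\mu^2,1)\,\Phi(|\mu|-t),\qquad \mathcal R(\beta)=\sum_{i=1}^n\rho(\beta_i,\tau).\tag{4}$$

For signals above $\tau$, the two terms of $\rho$ correspond to those in Ndaoud (2019) and Wakayama (2026). We prove the following.

- The bounds (2), and exact recovery $\widehat S=S_0$ when $\alpha>2$, need signals only of order $\sqrt{\log n}$. The sharp constant for (2) is explicit (Theorem 1).
- Whenever $s=o(n)$, with no condition on the signals, $\widehat S$ differs from the set selected by a deterministic threshold in $o(k_0)$ places on average (Theorem 2).
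- With a tuning that does not involve $\beta_0$, the risk of the mode is $(1+o(1))\mathcal R(\beta_0)+o(1)$ whenever $s=o(n)$ (Theorem 3).
- To first order, no separable concave penalty has risk below $\mathcal R$ at any such vector, and $\mathcal R$ is a local minimax lower bound for all estimators (Theorem 4).

As a by-product, we remove Ndaoud's factor of 4 outside one critical window and attain the resulting minimax risk adaptively (Corollary 3).

Section 2 describes the priors, and Section 3 bounds their selection thresholds. Section 4 treats the dimension of the mode and Section 5 its risk. Section 6 closes with a discussion.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\mu_i=|\beta_{0i}|$. The positive constants $c,C$ may change from line to line. Limits are taken along arbitrary sequences of vectors, so results under $s=o(n)$ are uniform over $\{s\le\epsilon_nn\}$ for any $\epsilon_n\to0$. We use the bounds $\phi(t+1)\le\bar\Phi(t)\le e^{-t^2/2}/2$ for $t\ge0$. We also use Chernoff's bounds for a sum $N$ of independent Bernoulli variables:

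$$\mathsf P(N\le\nu/2)\le e^{-\nu/8}\ \text{ if }\mathsf EN\ge\nu,\qquad \mathsf P(N\ge2\nu)\le e^{-\nu/3}\ \text{ if }\mathsf EN\le\nu.\tag{5}$$

## 2 Two Fully Bayes Spike-and-Slab LASSO Priors

For $\lambda_0>\lambda_1>0$ and a mixing distribution $\pi(\theta)$ on $(0,1)$, the prior is

$$\pi(\beta)=\int_0^1\prod_{i=1}^n\Big[\theta\,\frac{\lambda_1}{2}e^{-\lambda_1|\beta_i|}+(1-\theta)\frac{\lambda_0}{2}e^{-\lambda_0|\beta_i|}\Big]\,d\pi(\theta).\tag{6}$$

By a *mode* we mean any measurable $\widehat\beta(y)$ at which $-\frac12\|y-\beta\|^2+\log\pi(\beta)$ cannot be increased by changing one coordinate. This includes the global mode and every fixed point of exact coordinate ascent.

Put $\kappa=\lambda_0/\lambda_1$ and $D=\lambda_0-\lambda_1$. Expanding (6) over the set $\Gamma$ of slab coordinates gives

$$\pi(\beta)\propto e^{-\lambda_1\|\beta\|_1}\sum_{\Gamma\subseteq\{1,\dots,n\}}m_{|\Gamma|}\prod_{j\notin\Gamma}e^{-D|\beta_j|},\qquad m_k=\kappa^{-k}\int_0^1\theta^k(1-\theta)^{n-k}d\pi(\theta).\tag{7}$$

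The mixing distribution therefore enters only through

$$r_k=\frac{m_k}{m_{k-1}}\qquad\text{or, equivalently,}\qquad g_k=\frac{k}{n\,r_k},\qquad 1\le k\le n.$$

We call the prior *regular* if

$$g_k\ge16,\quad g_k\text{ is nonincreasing},\quad kg_k\text{ is nondecreasing},\quad D\ge3\sqrt{\log(1+ng_1)}.\tag{8}$$

For a regular prior,

$$r_k\le \frac{k}{16n}\qquad\text{and}\qquad r_j\le r_k\le (k/j)^2\,r_j\quad\text{for }j\le k.\tag{9}$$

**The beta prior.** For $\theta\sim\mathscr B(1,n)$ we have $r_k=k/[\kappa(2n-k)]$, so $g_k=\kappa(2-k/n)$. The first three conditions in (8) hold when $\kappa\ge16$. The last holds for large $n$ if, for example, $\lambda_1$ is fixed and $\kappa=n^\alpha$, or if $\lambda_0=1/\lambda_1=\log n$.

**The calibrated prior.** Under the beta prior, $g_k$ carries the factor $\kappa$, which inflates the thresholds. Another mixing distribution cancels this factor. For $l=1,\dots,\lceil\log_2n\rceil$, let $a_l=n2^{-l}$ and $a_l'=(1+1/l)a_l$. Take independent variables $X_0\sim\mathrm{Exp}(1)$ and $X_l\sim\mathscr B(a_l+1,a_l/l)$, and put

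$$V=\frac{X_0}{16n}\prod_{l\ge1}X_l .$$

Let $\pi(\theta)$ be the law of $\theta=\kappa V/(1+\kappa V)$, reweighted by the integrable factor $(1-\theta)^{-n}=(1+\kappa V)^n$ and normalized. Then $m_k\propto\mathsf EV^k$, and so

$$g_k=16\prod_{l\ge1}\frac{k+a_l'}{k+a_l}.$$

Treating $k$ as a real variable,

$$-\frac{d\log g_k}{d\log k}=\sum_l\Big(\frac{k}{k+a_l}-\frac{k}{k+a_l'}\Big)\in[0,1],$$

because the intervals $(a_l,a_l')$ are disjoint. This gives the first three conditions in (8).

If $a_l\ge k$, the $l$th factor of $g_k$ lies between $(1+1/l)/(1+k/a_l)$ and $1+1/l$. Otherwise it lies between $1$ and $1+a_l/k$. The correction terms $k/a_l$ and $a_l/k$ form geometric series, and the product of the $1+1/l$ telescopes. Hence

$$c\log(en/k)\le g_k\le C\log(en/k).\tag{10}$$

For large $n$, the calibrated prior is thus regular whenever $D\ge4\sqrt{\log n}$.

## 3 Bounds for the Selection Thresholds

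We begin with a scalar lemma. It is a version of the threshold bounds of Ročková (2018) and Ročková and George (2018), and we include the short proof.

**Lemma 1.** *Let $v>0$, $\Lambda=\log(1+1/v)$, $D\ge3\sqrt\Lambda$ and $z\in\mathbb R$. Let $u$ maximize*

$$f(u)=zu-\frac{u^2}{2}-\psi(u),\qquad \psi(u)=\log\frac{1+v}{v+e^{-Du}},$$

*over $[0,\infty)$, and put $q=e^{-Du}/(v+e^{-Du})$. If $u=0$, then $z\le\sqrt{2\Lambda}$. If $u>0$, then*

$$z-u=Dq,\qquad q\le 2/D^2,\qquad z^2/2\ge\Lambda+\log(1-q).$$

*Proof.* We have $\psi(u)=\Lambda+\log(1-q)\in[0,\Lambda]$. If $z>\sqrt{2\Lambda}$, then $f(z)>0=f(0)$. This proves the first claim.

If $u>0$, then $f'(u)=0$ gives $z-u=Dq$, and $f''(u)\le0$ gives $D^2q(1-q)\le1$. From $f(u)\ge f(z)$ we get $(Dq)^2\le2\Lambda$, so $q\le1/2$. Hence $q\le2/D^2$. Finally, $f(u)\ge0$ gives $z^2/2\ge\psi(u)$. ∎

Define the nonincreasing sequences

$$t_k=\lambda_1+\sqrt{2\log(1/r_k)},\qquad t_k^{\pm}=\lambda_1+\sqrt{2\log(2^{\pm1}/r_k)}.$$

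For $j\le k$ and $d=t_j-t_k$, the definitions give

$$k/j=(g_k/g_j)\exp\{d^2/2+d\,(t_k-\lambda_1)\}.\tag{11}$$

The same identity holds with $t^+$ in place of $t$.

The next lemma contains all that we need to know about the non-separable penalty.

**Lemma 2.** *For a regular prior, every $y$ and every mode,*

*(a) if $i\in\widehat S$, then $|y_i|\ge t^-_{\widehat p}$ and $|\widehat\beta_i-y_i|\le\lambda_1+2/D$;*

*(b) if $i\notin\widehat S$, then $|y_i|\le t^+_{\widehat p+1}$.*

*Proof.* In this proof, probabilities refer to a random set $\Gamma$ drawn in proportion to the terms of (7) at $\beta=\widehat\beta$. With the other coordinates held at $\widehat\beta$, the prior is proportional to

$$e^{-\lambda_1|\beta_i|}\big(v_i+e^{-D|\beta_i|}\big),\qquad v_i=\mathsf E\big[r_{|\Gamma|+1}\mid i\notin\Gamma\big]\in[r_1,1/16].$$

Since this is even in $\beta_i$, we have $\widehat\beta_iy_i\ge0$. By (8), Lemma 1 applies with $u=|\widehat\beta_i|$, $z=|y_i|-\lambda_1$ and $v=v_i$. The corresponding $q$ is $q_i=\mathsf P(i\notin\Gamma)$. This proves the second part of (a). Since $D^2\ge9\log17>25$, it also gives $q_j\le0.08$ for all $j\in\widehat S$.

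Put $k=|\widehat S\cup\{i\}|$. Condition on $i\notin\Gamma$ and on $\Gamma\cap\widehat S$, which has some size $l\le k-1$. The count $J=|\Gamma\setminus\widehat S|$ then has weights $\binom{n-k}{j}m_{l+j}$. By (9), the ratio of consecutive weights is

$$\frac{n-k-j}{j+1}\,r_{l+j+1}\le\frac{k+j}{16(j+1)}.$$

The right side is the corresponding ratio for a negative binomial law. So $k+J$ is stochastically smaller than a sum of $k$ geometric variables on $\{1,2,\dots\}$ with success probability $15/16$. Each of these has second moment $272/225<5/4$. Since $|\Gamma|+1\le k+J$, (9) gives

$$v_i\le r_k\,\mathsf E[(k+J)^2\mid i\notin\Gamma]/k^2\le\tfrac54\,r_k.\tag{12}$$

If $i\in\widehat S$, then $k=\widehat p$ and $z>0$. Lemma 1 gives $z^2/2\ge\log(0.8\cdot0.92/r_k)$, which completes (a).

If $i\notin\widehat S$, then $k=\widehat p+1$ and $q_i=1/(1+v_i)\ge16/17$. Therefore $\mathsf P(j\notin\Gamma\mid i\notin\Gamma)\le0.1$ for every $j\in\widehat S$. The variable $X=1+|\Gamma\cap\widehat S|\le k$ thus has conditional mean at least $0.9k$. By (9) and Jensen's inequality,

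$$v_i\ge r_k\,\mathsf E[X^2\mid i\notin\Gamma]/k^2\ge0.81\,r_k.$$

Hence $1+1/v_i\le2/r_k$, and Lemma 1 gives (b). ∎

*Remark 1.* Lemma 2 places every mode between a step-down and a step-up testing rule. This relation is known for penalties that depend only on $\|\beta\|_0$ (Abramovich et al., 2006), such as those that arise from point-mass priors (Abramovich et al., 2007).

*Remark 2.* Under the beta prior, $\mathsf E[\theta\mid\widehat\beta]=[1+\sum_i(1-q_i)]/(2n+1)$. We have $q_i\le2/D^2$ on $\widehat S$, and $1-q_i\le v_i$ elsewhere. With (12), this yields

$$\mathsf E[\theta\mid\widehat\beta]=\frac{\widehat p+1}{2n+1}\,\big\{1+O(D^{-2}+\kappa^{-1})\big\}.$$

This sharpens Lemma 3 of Ročková and George (2016). Each statement below about $\widehat p$ is therefore also a statement about the posterior odds of $\theta$.

## 4 Dimensionality of the Mode

### 4.1 The Sharp Signal Strength

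We first keep the prior of Ročková and George (2016). Part (b) below gives their conclusion at signal strength $C\sqrt{\log n}$ whenever $\lambda_1<2\sqrt{\log n}$, the range they consider.

**Theorem 1.** *Let $\theta\sim\mathscr B(1,n)$ and $\lambda_0/\lambda_1=n^\alpha$ with $\alpha>0$ fixed, and let the prior be regular. Let $p\ge1$ and $b_0=\min_{i\in S_0}\mu_i$. Every mode has the following properties.*

*(a) For every integer $m\ge1$,*
$$\mathsf P(|\widehat S\setminus S_0|\ge m)\le\big[11(1+p/m)\,n^{-\alpha}\big]^m .$$

*(b) Suppose that $b_0\ge\lambda_1+\sqrt{2\log(4n^{1+\alpha})}+\sqrt{2\log(np)}$ and $n\ge n_0(\alpha)$. If $\alpha(p+2)>1$, then $S_0\subseteq\widehat S$ and (2) hold with probability at least $1-2/n$. If $\alpha>2$, then $\widehat S=S_0$ with probability at least $1-2/n$.*

*(c) Suppose that $\lambda_1=o(\sqrt{\log n})$ and $p=n^{\gamma+o(1)}$, where $0<\gamma<1$ and $\gamma\ne\alpha$. Put*

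$$\zeta^*=\sqrt{1+\alpha-\gamma}+\begin{cases}\sqrt{1+\gamma},&\gamma<\alpha,\\ \sqrt\alpha,&\gamma>\alpha.\end{cases}$$

*If $b_0\ge\zeta\sqrt{2\log n}$ with $\zeta>\zeta^*$, then (2) holds with probability $1-o(1/n)$. If all nonzero means equal $\zeta\sqrt{2\log n}$ with $0<\zeta<\zeta^*$, then $n\,\mathsf P(\widehat p<p)\to\infty$.*

*Proof.* (a) Let $\mathcal E_m$ be the event that, for some $j\ge m$, at least $j$ null coordinates have $|y_i|\ge t^-_{p+j}$. If $|\widehat S\setminus S_0|=j$, then $\widehat p\le p+j$. So Lemma 2(a) gives $\{|\widehat S\setminus S_0|\ge m\}\subseteq\mathcal E_m$.

A null coordinate reaches $t_k^-$ with probability at most $2r_k\le2k/n^{1+\alpha}$. Therefore

$$\mathsf P(\mathcal E_m)\le\sum_{j\ge m}\Big(\frac{en}{j}\Big)^j\Big(\frac{2(p+j)}{n^{1+\alpha}}\Big)^j\le\sum_{j\ge m}w^j,\qquad w=2e(1+p/m)n^{-\alpha}.$$

If $w\le1/2$, the sum is at most $(2w)^m$. Otherwise the claimed bound exceeds one.

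(b) With probability at least $1-1/n$, we have $|\varepsilon_i|<\sqrt{2\log(np)}$ on $S_0$. Then $|y_i|>t_1^+$ on $S_0$, and Lemma 2(b) gives $S_0\subseteq\widehat S$. Now apply (a), with $m=p+2$ for the first claim and $m=1$ for the second.

(c) Put $x=\zeta-\sqrt{1+\alpha-\gamma}$. Uniformly for $p/2\le k\le2p$,

$$t_k^\pm=\big(\sqrt{1+\alpha-\gamma}+o(1)\big)\sqrt{2\log n}.$$

*Sufficiency.* By (a), the upper bound in (2) fails with probability $o(1/n)$. Let $N_j=\#\{i:|y_i|>t_j^+\}$. If $\widehat p<p$, then Lemma 2(b) gives $N_j<j$ for $j=\widehat p+1\le p$. We bound the probability of this event in two ranges of $j$.

For $p/2\le j\le p$, the event implies $N_{\lceil p/2\rceil}<p$. The number of signals with $|y_i|\le t^+_{\lceil p/2\rceil}$ has mean at most $n^{\gamma-x^2+o(1)}$. If $\gamma<\alpha$, this mean is $o(1/n)$, which suffices. If $\gamma>\alpha$, this mean is $o(\nu)$, where $\nu=n^{\gamma-\alpha+o(1)}$ is the expected number of nulls above the same threshold. Then (5) gives $\mathsf P(N_{\lceil p/2\rceil}<p)\le2e^{-\nu/12}$.

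For $j<p/2$, put $d=t_j^+-t_p^+$, and note that $b_0\ge t_p^++x\sqrt{\log n}+1$ for large $n$. If $d\le x\sqrt{\log n}$, each signal exceeds $t_j^+$ with probability at least $\Phi(1)>0.8$. Hoeffding's inequality then gives $\mathsf P(N_j<j)\le e^{-cp}$. If $d>x\sqrt{\log n}$, then (11) and $g_p/g_j\ge1/2$ give

$$\mathsf EN_j\ge p\,\phi(d+1)\ge c\,j\exp\{d\,(t_p^+-\lambda_1-1)\}\ge2jn^{c}.$$

So $\mathsf P(N_j<j)\le e^{-n^c/4}$ by (5). These bounds sum to $o(1/n)$.

*Necessity.* Each signal has $|y_i|<t^-_{2p}$ with probability at least $n^{-x_+^2-o(1)}$. By Lemma 2(a), such a signal is not selected when $\widehat p\le2p$.

If $\gamma<\alpha$, then $x_+^2<1+\gamma$, so such a signal exists with probability of larger order than $1/n$. The event $\mathcal E_1$ is independent of the signals, and $\mathsf P(\mathcal E_1)\to0$. If such a signal exists and $\mathcal E_1$ fails, then $\widehat p<p$.

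If $\gamma>\alpha$, take $m=\lceil50pn^{-\alpha}\rceil$. By (a), with probability tending to one there are fewer than $m$ false selections, and then $\widehat p\le2p$. Since $x_+^2<\alpha$, (5) shows that more than $m$ signals fall below $t^-_{2p}$ with probability tending to one. Hence $\mathsf P(\widehat p<p)\to1$. ∎

### 4.2 Arbitrary Signals

From now on we assume only that $s=o(n)$. We use two conditions on the tuning.

- **(A)** The prior is regular, $\lambda_1\le1$, and $\pi(\theta)$ is either the calibrated prior or the beta prior with $\kappa\ge\log n$.
- **(B)** Condition (A) holds and $\lambda_1\le(\log n)^{-1/2}$. For the beta prior, we also require $\kappa\le(\log n)^C$ and $\log(n/k_0)\ge(\log\log n)^3$.

Condition (A) covers the tuning $\kappa=n^\alpha$. With $\lambda_0=1/\lambda_1=\log n$, the calibrated prior satisfies (B) for all $s=o(n)$. The beta prior does so for $k_0\le ne^{-(\log\log n)^3}$.

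Under (A), for $j\le k$,

$$t_k^2\le Cg_k,\qquad g_j/g_k\le C(t_j/t_k)^2.\tag{13}$$

For the beta prior this holds because $\log n\le\kappa\le g_k\le2\kappa$. For the calibrated prior it follows from (10). Moreover, (9) gives

$$(t_j-\lambda_1)^2-(t_k-\lambda_1)^2\le4\log\frac kj,\qquad t_j-t_k\le\frac{C\log(k/j)}{t_j},\qquad|t_k^\pm-t_k|\le\frac C{t_k}.\tag{14}$$

Put

$$\Delta=t_{k_0},\qquad S_\Delta=\{i:|y_i|>\Delta\},\qquad\delta=\Delta^{-1/4}.$$

Then $\Delta\ge\tau\to\infty$, and under (B),

$$0\le\Delta-\tau\le\lambda_1+(\log g_{k_0})/\tau=O(\tau^{-1/3}).\tag{15}$$

To separate $y_i$ from its threshold, we use the leave-one-out device of the multiple testing literature (e.g. Ferreira and Zwinderman, 2006). With $k$ ranging over $1,\dots,n$, let

$$U_i=\max\big\{k:\#\{j\ne i:|y_j|\ge t_k^-\}\ge k-1\big\},$$
$$L_i=\min\big\{k:\#\{j\ne i:|y_j|>t_k^+\}\le k-1\big\}.$$

Both are independent of $y_i$. By Lemma 2, $U_i\ge\widehat p$ when $i\in\widehat S$, and $L_i\le\widehat p+1$ when $i\notin\widehat S$. Writing $W_i=t^+_{L_i}$, we obtain

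$$i\in\widehat S\ \Rightarrow\ |y_i|\ge t^-_{U_i},\qquad\qquad i\notin\widehat S\ \Rightarrow\ |y_i|\le W_i.\tag{16}$$

The next two lemmas show that these thresholds are rarely too low and rarely too high.

**Lemma 3.** *Assume (A) and $s=o(n)$, and let $U=\max(k_0,U_1,\dots,U_n)$. Then $\mathsf P(t_U^-<\Delta-\delta)\to0$, and*

$$\sum_{i:\,\mu_i\le1}\mathsf E\big[(1+\varepsilon_i^2)\,\mathrm I(i\in\widehat S\cup S_\Delta)\big]=o(k_0).\tag{17}$$

*Proof.* The map $\mu\mapsto\bar\Phi(t-\mu)+\bar\Phi(t+\mu)$ is even and has second derivative less than one. Hence, for $t\ge0$,

$$\sum_i\mathsf P(|y_i|\ge t)\le2n\bar\Phi(t)+s.\tag{18}$$

For $k\ge8k_0$, the number of $|y_j|$ that reach $t_k^-$ therefore has mean at most $2nr_k+s\le k/4$. The event $U=k$ forces this number to be at least $k/2$. By (5), $\mathsf P(U=k)\le e^{-k/12}$, and so $\mathsf EU^2\le Ck_0^2$. In particular $\mathsf P(U>k_0\Delta)\to0$, and the first claim follows from (14).

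Let $G(x)=\int_x^\infty(1+z^2)\phi(z)\,dz$. For $|\mu|\le1$, Taylor's formula gives

$$H(t,\mu):=\mathsf E\big[(1+\varepsilon_1^2)\mathrm I(|\mu+\varepsilon_1|\ge t)\big]=G(t-\mu)+G(t+\mu)\le2G(t)+\mu^2\omega(t).$$

Here $\omega(t)=\sup_{x\ge t-1}|G''(x)|$ is bounded and tends to zero. By (13), we also have $nG(t_k^-)\le Cnt_kr_k\le Ck/t_k$.

If $i\in\widehat S\cup S_\Delta$, then $|y_i|\ge t^-_{\max(U_i,k_0)}$. This threshold is independent of $y_i$ and is at least $t_U^-$. So the sum in (17) is at most

$$\sum_{i:\,\mu_i\le1}\mathsf EH(t_U^-,\mu_i)\le C\,\mathsf E[U/t_U]+s\,\mathsf E\,\omega(t_U^-).$$

We know that $t_U^-\to\infty$ in probability and $\mathsf EU^2\le Ck_0^2$. By the Cauchy–Schwarz inequality and bounded convergence, both terms are $o(k_0)$. ∎

For the rest of this section and in Section 5.1, label the coordinates so that $\mu_1\ge\dots\ge\mu_n$.

**Lemma 4.** *Assume (A) and $s=o(n)$. Uniformly over $i\le k_0$ with $\mu_i\ge t_i-t_i^{1/8}$,*

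$$\mathsf E\big[W_i^2\,\mathrm I(W_i>t_i+t_i^{-1/2})\big]\to0.$$

*Proof.* Write $t=t_i$, which is at least $\Delta$ and hence large. Take $j$ with $t_j^+>t+t^{-1/2}$. By (14), $j<i$ and $d=t_j-t\ge t^{-1/2}/2$.

Each of $|y_1|,\dots,|y_{i-1}|$ exceeds $t_j^+$ with probability at least $\phi(d+t^{1/8}+2)$. By (13), $g_i/g_j\ge ce^{-d}$. Using $i-1\ge i/2$ and (11), the expected number of these exceedances is at least

$$c\,j\exp\big\{d\,(t-t^{1/8}-4)-(t^{1/8}+2)^2/2\big\}\ \ge\ j\,e^{dt/2}\ \ge\ 8j\,t_j .$$

Both inequalities hold for large $t$ because $dt\ge\sqrt t/2$.

The event $L_i=j$ allows at most $j-1$ exceedances. So (5) gives $\mathsf P(L_i=j)\le e^{-jt_j}$. The expectation in the lemma is therefore at most

$$C\sum_{j<i}t_j^2e^{-jt_j}\le C\sum_{j\ge1}t^2e^{-jt}\to0.\qquad∎$$

**Theorem 2.** *Assume (A) and $s=o(n)$. Every mode satisfies*

$$\mathsf E\,|\widehat S\,\triangle\,S_\Delta|=o(k_0).$$

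*If also $s\to\infty$, then*

$$\mathsf E\Big|\,\widehat p-\sum_{i=1}^n\Phi(\mu_i-\Delta)\Big|=o(s).$$

*Proof.* By Lemma 3, the coordinates with $\mu_i\le1$ contribute $o(k_0)$. The other coordinates have $i\le k_0$. Split them into

$$\mathcal H=\{i:\mu_i>1,\ i\le k_0/\Delta^3\},\qquad\mathcal M=\{i:\mu_i>1,\ i>k_0/\Delta^3\}.$$

Since $|\mathcal H|=o(k_0)$, it suffices to prove that

$$\max_{i\in\mathcal M}\mathsf P(i\in\widehat S\,\triangle\,S_\Delta)\to0.\tag{19}$$

For $i\in\mathcal M$ and large $n$, (14) gives

$$\Delta\le t_i\le t_i+t_i^{-1/2}\le\Delta+\delta.\tag{20}$$

The density of $|y_i|$ is bounded by one. So (16) and Lemma 3 give

$$\mathsf P(i\in\widehat S\setminus S_\Delta)\le\mathsf P(t_U^-<\Delta-\delta)+\delta\to0.$$

If $\mu_i<t_i-t_i^{1/8}$, then $\mathsf P(i\in S_\Delta)\to0$. Otherwise, (16), (20) and Lemma 4 give

$$\mathsf P(i\in S_\Delta\setminus\widehat S)\le\mathsf P(W_i>\Delta+\delta)+\delta\to0.$$

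This proves (19).

For the second claim, $\mathsf E|S_\Delta|$ differs from $\sum_i\Phi(\mu_i-\Delta)$ by at most $n\bar\Phi(\Delta)\le k_0/g_{k_0}$, which is $o(k_0)$ by (13). By (18), $\operatorname{Var}|S_\Delta|\le\mathsf E|S_\Delta|\le2k_0$. ∎

When all nonzero means exceed one, $k_0=p$. Theorem 2, together with (15) and $n\bar\Phi(\Delta)=o(k_0)$, then gives the following.

**Corollary 1.** *Assume (B) and $1\le p=o(n)$. If $\min_{i\in S_0}\mu_i-\sqrt{2\log(n/p)}\to\infty$, then $\mathsf E|\widehat S\,\triangle\,S_0|=o(p)$, and so $\widehat p/p\to1$ in probability. If $p\to\infty$ and all nonzero means equal $\sqrt{2\log(n/p)}+x$ for a fixed $x$, then $\widehat p/p\to\Phi(x)$ in probability.*

The mode thus reaches the boundary that Butucea et al. (2018) and Abraham et al. (2024) identified as optimal among all selectors.

## 5 Risk Properties of the Mode

### 5.1 The Risk at Every Vector

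We first record that $\rho$ is insensitive to small changes of the threshold.

**Lemma 5.** *For $t\ge1$ and $\mu\ge0$, we have $\min(\mu^2,1)\le\rho(\mu,t)\le Ct^2\min(\mu^2,1)$. As $t\to\infty$, the following hold uniformly in $\mu\ge0$ and $|u|\le t^{-1/4}$.*

*(a) $\mu^2\Phi(t+u-\mu)=\mu^2\Phi(t-\mu)+o(\rho(\mu,t))$, and $\rho(\mu,t+u)=(1+o(1))\rho(\mu,t)$.*

*(b) If $\mu\le t+\sqrt{\log t}$, then $\rho(\mu,t)=(1+o(1))\,\mu^2\Phi(t-\mu)$.*

*(c) If $\mu\ge1$, then $\mathsf E[\varepsilon_1^2\,\mathrm I(|\mu+\varepsilon_1|>t)]=\Phi(\mu-t)+o(\rho(\mu,t))$.*

*Proof.* The first claim follows from (4) and $\mu^2\Phi(t-\mu)\le Ct^2$.

For (a), use $(\log\Phi)'(x)\le1+\max(-x,0)$. If $\mu\le t+t^{1/8}$, this gives $\Phi(t+u-\mu)/\Phi(t-\mu)=1+O(t^{-1/8})$. For larger $\mu$, both $\mu^2\Phi(t+u-\mu)$ and $\mu^2\Phi(t-\mu)$ tend to zero, while $\rho\ge1$. The second term of $\rho$ changes by at most $|u|\min(\mu^2,1)$.

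For (b) and (c), consider three ranges. If $\mu\le t/2$, both $\Phi(\mu-t)$ and the expectation in (c) tend to zero. If $t/2<\mu\le t+\sqrt{\log t}$, both are at most one, while $\mu^2\Phi(t-\mu)\to\infty$. If $\mu>t+\sqrt{\log t}$, both tend to one. ∎

**Theorem 3.** *Assume (A), $\lambda_1\to0$ and $s=o(n)$. Every mode satisfies*

$$\mathsf E\|\widehat\beta-\beta_0\|^2=(1+o(1))\sum_{i=1}^n\rho(\mu_i,\Delta)+o(1).\tag{21}$$

*Under (B), this becomes*

$$\mathsf E\|\widehat\beta-\beta_0\|^2=(1+o(1))\,\mathcal R(\beta_0)+o(1).\tag{22}$$

*Proof.* The sum in (21) is at least $s\ge k_0-1$, so terms of size $o(k_0)$ may be ignored. We use the three groups from the proof of Theorem 2.

*Coordinates with $\mu_i\le1$.* Here $\rho(\mu_i,\Delta)=\mu_i^2$. By Lemma 2(a), the loss differs from $\mu_i^2$ by at most $C(1+\varepsilon_i^2)\mathrm I(i\in\widehat S)$. By (17), these differences have total expectation $o(k_0)$.

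*A bound for missed signals.* Let $\mu_i>1$. We claim that, uniformly,

$$\mu_i^2\,\mathsf P(i\notin\widehat S)\le(1+o(1))\,\mu_i^2\,\Phi(t_i+t_i^{-1/2}-\mu_i)+o(1).\tag{23}$$

If $\mu_i<t_i-t_i^{1/8}$, the value of $\Phi$ tends to one, and (23) follows. Otherwise, (16) and independence give $\mathsf P(i\notin\widehat S)\le\mathsf E\,\Phi(W_i-\mu_i)$. On the event $W_i>t_i+t_i^{-1/2}$, use $\mu_i^2\Phi(W_i-\mu_i)\le CW_i^2$ and Lemma 4.

*Coordinates in $\mathcal H$.* By (23) and Lemma 2(a), the risk of coordinate $i$ is at most $Ct_i^2$. The same bound holds for $\rho(\mu_i,\Delta)$. By (14),

$$\sum_{i\in\mathcal H}t_i^2\le C\sum_{i\le k_0/\Delta^3}\big[\Delta^2+\log(k_0/i)\big]=O(k_0/\Delta).$$

*Coordinates in $\mathcal M$.* By (16) and independence,

$$\mathsf P(i\notin\widehat S)\ge\mathsf P(t^-_{U_i}\ge\Delta-\delta)\,\mathsf P(|y_i|<\Delta-\delta).$$

The first factor tends to one by Lemma 3. Also $\mu_i^2\bar\Phi(\Delta-\delta+\mu_i)\to0$ uniformly. Hence

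$$\mu_i^2\,\mathsf P(i\notin\widehat S)\ge(1-o(1))\,\mu_i^2\,\Phi(\Delta-\delta-\mu_i)-o(1).$$

Since $\rho(\mu_i,\Delta)\ge1$, combining this with (20), (23) and Lemma 5(a) gives

$$\mu_i^2\,\mathsf P(i\notin\widehat S)=\mu_i^2\,\Phi(\Delta-\mu_i)+o(\rho(\mu_i,\Delta)).$$

On $\widehat S$ we have $|\widehat\beta_i-y_i|\le\lambda_1+2/D\to0$. By (19), the Cauchy–Schwarz inequality and Lemma 5(c),

$$\mathsf E\big[(\widehat\beta_i-\beta_{0i})^2\mathrm I(i\in\widehat S)\big]=\mathsf E\big[\varepsilon_i^2\mathrm I(i\in S_\Delta)\big]+o(1)=\Phi(\mu_i-\Delta)+o(\rho(\mu_i,\Delta)).$$

The last two displays add up to $(1+o(1))\rho(\mu_i,\Delta)$, uniformly over $\mathcal M$. This proves (21). Finally, (22) follows from (15) and Lemma 5(a). ∎

*Remark 3.* Formula (21) gives the exact cost of the beta prior with $\kappa=n^\alpha$: its threshold is about $\sqrt{2\log(n^{1+\alpha}/k_0)}$ rather than $\tau$. The calibrated prior avoids this cost with the same $\lambda_0$ and $\lambda_1$.

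### 5.2 Comparison with Oracles

We now show that $\mathcal R$ cannot be improved. Call an estimator $T$ *equivariant* if it commutes with permutations and sign changes of the coordinates. The next lemma rests on an exchange argument. An equivariant estimator that retains a signal observed below $\tau$ must also retain the many null observations that are larger.

**Lemma 6.** *Let $\beta$ have nonnegative entries, and let $T$ be equivariant with $\mathsf E_\beta\|T-\beta\|^2\le\mathcal R(\beta)$. As $\tau=\tau(\beta)\to\infty$, the following hold uniformly in $T$, $\beta$ and $i$.*

*(a) If $\beta_i>1/\tau$, then*
$$\mathsf E_\beta\big[(T_i-\beta_i)^2\,\mathrm I(y_i\le\tau)\big]\ge\beta_i^2\,\Phi(\tau-\beta_i)-o(\rho(\beta_i,\tau)).$$

*(b) If $\beta_i\le\tau+\sqrt{\log\tau}$, then $\mathsf E_\beta(T_i-\beta_i)^2\ge(1-o(1))\,\rho(\beta_i,\tau)$.*

*Proof.* (a) Put $J=\{j:\beta_j\le1/\tau\}$ and $\tau'=\tau-\tau^{-1/4}$. The complement of $J$ has at most $\tau^2k_0=n\tau^2e^{-\tau^2/2}\le n/2$ elements. By Lemma 5,

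$$\sum_{j\in J}\mathsf E_\beta T_j^2\le2\mathcal R(\beta)+2s\le C\tau^2k_0.\tag{24}$$

Let $N=\#\{j\in J:y_j\ge\tau'\}$. By Mills' ratio, $\mathsf E_\beta N\ge n\bar\Phi(\tau')/2\ge2k_0e^{\sqrt\tau}$ for large $\tau$. By (5), the event $\mathcal E=\{N\ge k_0e^{\sqrt\tau}\}$ has probability tending to one. It is independent of $y_i$, since $i\notin J$.

For $j\in J$, exchange coordinates $i$ and $j$. Equivariance and the Gaussian likelihood ratio give

$$\mathsf E_\beta T_j^2=\mathsf E_\beta\big[T_i^2\,e^{(\beta_i-\beta_j)(y_j-y_i)}\big]\ge\mathsf E_\beta\big[T_i^2\,\mathrm I(y_i\le\tau'\le y_j)\big].$$

Summing over $j\in J$ and using (24), we get

$$\mathsf E_\beta\big[T_i^2\,\mathrm I(y_i\le\tau')\,\mathrm I(\mathcal E)\big]\le C\tau^2e^{-\sqrt\tau}.$$

Now $(T_i-\beta_i)^2\ge(1-1/\tau)\beta_i^2-\tau T_i^2$. So the expectation in (a) is at least

$$(1-1/\tau)\,\mathsf P(\mathcal E)\,\beta_i^2\,\Phi(\tau'-\beta_i)-C\tau^3e^{-\sqrt\tau}.$$

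Since $\rho(\beta_i,\tau)\ge\tau^{-2}$, Lemma 5(a) gives the claim.

(b) For $\beta_i>1/\tau$, combine (a) with Lemma 5(b). Let $\beta_i\le1/\tau$, so that $\rho(\beta_i,\tau)=\beta_i^2$. The risk of $T_i$ is unchanged when the sign of $\beta_i$ is reversed. It is therefore at least the Bayes risk for the uniform prior on $\pm\beta_i$, which is

$$\beta_i^2\big[1-\mathsf E\tanh^2(\beta_iy_i)\big]\ge\beta_i^2\big[1-\beta_i^2(1+\beta_i^2)\big]=(1-o(1))\beta_i^2.\qquad∎$$

Let $\mathcal C$ be the class of all minimizers of

$$\tfrac12\|y-\beta\|^2+\sum_i\psi(|\beta_i|),$$

where $\psi$ is any deterministic concave nondecreasing function on $[0,\infty)$. This class contains the LASSO, SCAD, MC+, hard thresholding and the separable Spike-and-Slab LASSO, each with every choice of hyperparameters.

For $h>0$, consider the vectors obtained from $\beta_0$ by moving each entry with $\mu_i>\tau$ by at most $h$, leaving the others unchanged. Let $\mathcal N_h(\beta_0)$ be the set of all their permutations and sign changes.

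We use the van Trees inequality in the following form (Gill and Levit, 1995). Suppose that the mean of a $\mathcal N(\cdot,1)$ observation has the cosine-squared prior density on an interval of length $2h$. Then every estimator of that mean has Bayes risk at least

$$c_h=h^2/(h^2+\pi^2).$$

**Theorem 4.** *Let $\beta_0\ne0$ and $s=o(n)$. Then*

$$\inf_{T\in\mathcal C}\mathsf E_{\beta_0}\|T-\beta_0\|^2\ge(1-o(1))\,\mathcal R(\beta_0).\tag{25}$$

*Moreover, for every fixed $h>0$, with the infimum taken over all estimators,*

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{\beta\in\mathcal N_h(\beta_0)}\frac{\mathsf E_\beta\|T-\beta\|^2}{\mathcal R(\beta)}\ge\frac{h^2}{h^2+\pi^2}.\tag{26}$$

*Proof.* By symmetry, we may assume that $\beta_0$ has nonnegative entries.

*Proof of (25).* Let $\eta(x)$ minimize $(x-b)^2/2+\psi(|b|)$ over $b$. Every such selection is nondecreasing in $x$, so the minimizer is unique outside a countable set. Hence $T\in\mathcal C$ agrees almost everywhere with an equivariant rule $T_i=\eta(y_i)$.

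If $b=\eta(x)>0$, optimality gives $\psi'(b-)\le x-b\le\psi'(b+)$. Concavity then forces $x-b=\psi'(b)$. Since $\psi'$ is nonincreasing,

$$\eta(x')-\eta(x)\ge x'-x\qquad\text{whenever }x'>x\text{ and }\eta(x)>0.\tag{27}$$

We may assume that the risk of $T$ is at most $\mathcal R(\beta_0)$, so that Lemma 6 applies. Put $a=\frac12\sqrt{\log\tau}$. Lemma 6(b) handles the coordinates with $\mu_i\le\tau+2a$. For the others, by Lemma 6(a), it suffices to show that

$$\mathsf E\big[(\eta(y_i)-\mu_i)^2\,\mathrm I(y_i>\tau)\big]\ge1-o(1).$$

If $\eta(\mu_i-a)=0$, then $\eta$ vanishes on $[\mu_i-a-1,\mu_i-a]\subset(\tau,\infty)$. The expectation is then at least $\tau^2\phi(a+1)\to\infty$.

Otherwise (27) holds on $[\mu_i-a,\mu_i+a]$. A variance is half the mean squared difference of two independent copies. So, given $|\varepsilon_i|\le a$, the variance of $\eta(y_i)$ is at least that of $\varepsilon_i$. The expectation is then at least $\mathsf E[\varepsilon_i^2\mathrm I(|\varepsilon_i|\le a)]\to1$.

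*Proof of (26).* Once $\tau\ge h+1$, both $s$ and $\tau$ are constant on $\mathcal N_h(\beta_0)$. This set and the function $\mathcal R$ are invariant under permutations and sign changes. By Jensen's inequality, averaging $T$ over this finite group does not increase the supremum. So we may take $T$ equivariant. We may also assume that the supremum is at most one, so that Lemma 6 applies throughout.

For each $i$ with $\mu_i>\tau$, draw $\beta_i$ independently from the cosine-squared density on $[\mu_i-h,\mu_i+h]$. Keep the other entries fixed, and write $\mathbb E$ for the joint expectation. For the fixed entries, Lemma 6(b) gives $\mathbb E(T_i-\beta_i)^2\ge(1-o(1))\rho(\beta_i,\tau)$.

For a random entry, let $T_i'$ be the projection of $T_i$ onto $[\mu_i-h,\mu_i+h]$. Its loss is at most that of $T_i$, and at most $4h^2$. The other observations are independent of $(\beta_i,y_i)$, so the van Trees inequality gives $\mathbb E(T_i'-\beta_i)^2\ge c_h$. Therefore

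$$\mathbb E\big[(T_i-\beta_i)^2\,\mathrm I(y_i>\tau)\big]\ge c_h-4h^2\,\mathbb E\,\Phi(\tau-\beta_i)=c_h-o\big(\mathbb E\rho(\beta_i,\tau)\big),$$

where the last step uses $\beta_i\ge\tau-h\to\infty$. Adding the bound of Lemma 6(a) gives

$$\mathbb E(T_i-\beta_i)^2\ge(c_h-o(1))\,\mathbb E\rho(\beta_i,\tau).$$

Summing over $i$ yields $\mathbb E\|T-\beta\|^2\ge(c_h-o(1))\,\mathbb E\,\mathcal R(\beta)$, which implies (26). ∎

Since $c_h\to1$ as $h\to\infty$, (22) and (26) show that the mode is locally asymptotically minimax whenever $\|\beta_0\|$ is bounded away from zero. Combining (22) with (25) gives the oracle property.

**Corollary 2.** *Assume (B) and $s=o(n)$. Every mode satisfies*

$$\mathsf E_{\beta_0}\|\widehat\beta-\beta_0\|^2\le(1+o(1))\inf_{T\in\mathcal C}\mathsf E_{\beta_0}\|T-\beta_0\|^2+o(1).$$

Some additive term is needed here, because the infimum is zero at $\beta_0=0$.

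Our last result concerns the classes studied by Ndaoud (2019). Let $\Theta(p,b)$ be the set of vectors with at most $p$ nonzero entries, each of magnitude at least $b$.

**Corollary 3.** *Let $1\le p=o(n)$ and $b=b_n\ge0$. Put $\tau_p=\sqrt{2\log(n/p)}$ and $A_n=\tau_p^2\,\Phi(\tau_p-b)$. If $A_n\to\infty$ or $A_n\to0$, then*

$$\inf_T\sup_{\beta\in\Theta(p,b)}\mathsf E_\beta\|T-\beta\|^2=(1+o(1))\,p\,(1+A_n).$$

*Every mode under the calibrated prior with $\lambda_0=1/\lambda_1=\log n$ attains this risk.*

*Proof.* For the upper bound we use (22). Let $\beta\in\Theta(p,b)$, so that $k_0\le p$. If $k_0\le p/\tau_p^3$, then $\mathcal R(\beta)\le Ck_0\log(n/k_0)=o(p)$. Otherwise $0\le\tau-\tau_p\le3(\log\tau_p)/\tau_p$, and Lemma 5(a) lets us replace $\tau$ by $\tau_p$. Splitting at $\mu=\tau_p+\tau_p^{1/8}$ shows that, uniformly in $\mu\ge b$,

$$\rho(\mu,\tau_p)\le(1+o(1))\big[1+\tau_p^2\,\Phi(\tau_p-\mu)\big]\le(1+o(1))(1+A_n).$$

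For the lower bound, fix a support of size $p$ and apply the van Trees inequality on $[b,b+2h]$. Letting $h\to\infty$ shows that the minimax risk is at least $p$. This settles the case $A_n\to0$.

If $A_n\to\infty$, we may take $T$ equivariant, as in the proof of (26). Let $\beta$ have $p$ nonzero entries, all equal to $\mu=\max(b,\tau_p-\tau_p^{1/8})$. Either the risk at $\beta$ exceeds $\mathcal R(\beta)$, or Lemma 6(a) applies. In both cases the risk is at least $(1-o(1))\,p\mu^2\Phi(\tau_p-\mu)\ge(1-o(1))\,pA_n$. ∎

## 6 Discussion

Ročková and George (2016) argued that a prior on the complexity parameter can stand in for an oracle. The results here make this exact to first order, without any condition on signal strength. The oracle may even choose the shape of the concave penalty. They also asked for a fully automatic procedure and suggested a prior on $\lambda_0$ as a route. For the mode in the normal means problem this is not needed, since the calibrated prior on $\theta$ removes the effect of $\lambda_0$ on the thresholds.

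Our results have limits. The bound (26) is local, so an empirical Bayes rule can still beat $\mathcal R$ at special vectors, such as those with many equal signals. Theorem 1(c) leaves out the boundary cases $\gamma=\alpha$ and $\zeta=\zeta^*$, and Corollary 3 leaves out the window in which $A_n$ has a finite positive limit. The calibrated prior is designed for the mode, and we make no claim about its full posterior. The proof of Lemma 2 uses only coordinatewise optimality, so regression is a natural next case. There the independence behind (16) would need a substitute.
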